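# Random-walk energy and recurrence in finite networks of identical, tonically firing QIF neurons

Claude

*Autonomous unpublished manuscript*

**The next-generation neural mass model of a homogeneous population is Hamiltonian and conserves an energy. We determine what remains of these properties in the underlying network of $N\ge4$ identical, tonically firing quadratic integrate-and-fire neurons, coupled all-to-all by instantaneous pulses of any nonzero strength. The Hamiltonian structure is exact, but energy conservation fails. As the initial state approaches synchrony at fixed $N$, the logarithmic energy becomes a random walk with an explicit step distribution. The lifetime of a nearly synchronous state with random phases of spread $w$ then obeys a law that depends on neither size nor coupling: it exceeds $w^{-\beta}$, $\beta>1$, with probability tending to $1/\beta$ as $w\to0$. Although the invariant volume is infinite, almost every initial state of the network is recurrent. The energy of some exceptional orbits tends to infinity.**

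In mechanics, a Hamiltonian description supplies both a conserved volume and a conserved energy. Andrean and Pedersen [1] recently found such a description for the neural mass model of Montbrió, Pazó and Roxin [2]. For identical quadratic integrate-and-fire (QIF) neurons with excitability $\eta$ and coupling $J$, the firing rate $R$ and mean voltage $V$ move on the level curves of

$$H=\frac{V^2+\eta}{R}+\pi^2R-J\log R. \tag{1}$$

They proposed $H$ as a link between neuronal populations and the energy landscapes used to analyze brain recordings. Their model describes infinitely many neurons with Lorentzian-distributed voltages, which leaves open whether the spiking network itself has such an energy.

This is also a basic question about pulse-coupled oscillators. Mirollo and Strogatz [3] proved that identical excitatory leaky neurons synchronize from almost every initial state. For the QIF network, the canonical model of pulse-coupled type I neurons [4], the results we know of are local or numerical. Watanabe–Strogatz theory gives $N-3$ constants of motion [5, 6], whose level sets carry a hyperbolic geometry in which certain Kuramoto models are Hamiltonian [7]. Splay states of excitable QIF neurons are marginally stable [8]. With smooth pulses, Laing found reversibility, families of periodic solutions and numerical chaos [9]. A resemblance to Hamiltonian systems was already remarked in [2].

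Here we treat $N\ge4$ identical neurons with $\eta>0$ and instantaneous coupling $J\neq0$. We first show that the network preserves an area, and that large networks started on Lorentzian quantiles nearly conserve $H$ forever. Our main results, Theorems 4 and 7, hold at every fixed $N\geq 4$. Near synchrony the logarithmic energy performs an explicit random walk, and almost every orbit, wherever it starts, is recurrent.

The steps of the walk resemble the jumps of an adiabatic invariant at a separatrix [10]. To prove that they are asymptotically independent we iterate measures on expanded curves, a method developed for Fermi acceleration and for standard maps with growing twist [11–13].

## Exact Hamiltonian description of a finite network with fast synapses

The voltages obey $\dot V_j=V_j^2+\eta$. A neuron that reaches $+\infty$ spikes and restarts at $-\infty$, and all other voltages jump by $J/N$. We rescale to $\eta=1$, so that $J$ now stands for $J/\sqrt\eta$, and put

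$$\varepsilon=J/N,\qquad f(v)=1+v^2,\qquad V_j=-\cot\varphi_j .$$

Between spikes the phases $\varphi_j\in\mathbb R/\pi\mathbb Z$ rotate at unit speed. We assume that they are distinct. They then remain so, and the neurons fire in a fixed cyclic order. A *cycle* consists of $N$ consecutive spikes.

The phase differences change only at spikes. We describe them by choosing a reference neuron $r$ and using the coordinates $v_j^r=-\cot(\varphi_j-\varphi_r)$, $j\ne r$, which we call chart $r$. Writing $v_j=v_j^r$, the addition formula for the cotangent gives

$$v^k_r=-v_k,\qquad v_j^k=-v_k+\frac{f(v_k)}{v_k-v_j}\quad(j\ne k,r). \tag{2}$$

When neuron $k$ fires, the $v_j^k$ are the actual voltages, so each of them increases by $\varepsilon$. By (2), the spikes act in chart $r$ as

$$\begin{aligned}
k=r:&\quad v_j\mapsto v_j+\varepsilon,\\
k\ne r:&\quad v_k\mapsto v_k-\varepsilon,\qquad v_j-v_k\mapsto (v_j-v_k)\frac{f(v_k-\varepsilon)}{f(v_k)}.
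\end{aligned} \tag{3}$$

For fixed distinct numbers $c_j$, the surface

$$v_j=a+c_jZ,\qquad a\in\mathbb R,\quad Z>0,$$

is therefore invariant. We call it a *leaf*. The leaves are the level sets of the Watanabe–Strogatz cross-ratios [5, 6]. A *state* is a point of a leaf together with the label of the next neuron to fire, and $\Phi$ is the invertible map that advances a state by one spike.

**Proposition 1.** *On each leaf the form $\omega=da\wedge dZ/Z$ is independent of the chart and is preserved by every spike.*

*Proof.* The form is unchanged if we add a multiple of $Z$ to $a$ or rescale $Z$, so we may take $a=v_k$. By (2), the change to chart $k$ is $(a,Z)\mapsto(-a,f(a)/Z)$, which preserves $\omega$. In chart $k$ the spike of $k$ is a translation of $a$. ∎

This translation is the time-$\varepsilon$ flow of the Hamiltonian $-\log Z$, the microscopic counterpart of the term $-J\log R$ in (1). We write $\mu$ for the invariant measure on states defined by $\omega$. Its total mass is infinite, so Poincaré's recurrence theorem does not apply.

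For an arbitrary configuration we define the *logarithmic energy*

$$E=-\binom N2^{-1}\sum_{i<j}\log|\sin(\varphi_i-\varphi_j)|. \tag{4}$$

Thus $e^{-E}$ is the geometric mean of the distances between the neurons, and high energy means near-synchrony.

This quantity extends $\log H$ to finite networks. For Lorentzian voltages with $z=V+i\pi R$, the $m$th Fourier coefficient of the phase density has modulus $|\alpha|^m$, where $\alpha=(z-i)/(z+i)$. Since $-\log|2\sin x|=\sum_{m\ge1}\cos(2mx)/m$, the mean-field value of (4) is

$$\log2-\log(1-|\alpha|^2)=\log\Big(1+\frac{H+J\log R}{2\pi}\Big).$$

This is $\log(H/2\pi)+o(1)$ as $H\to\infty$.

On a leaf, the identities $\sin^2(\varphi_j-\varphi_r)=1/f(v_j)$ and $\sin^2(\varphi_i-\varphi_j)=(v_i-v_j)^2/(f(v_i)f(v_j))$ give

$$E=\frac1N\Big(\sum_{k\ne r}\log f(v_k)-(N-2)\log Z\Big)+E_*, \tag{5}$$

with $E_*$ constant. Using the chart of the firing neuron, we see that one spike changes $E$ by a bounded amount.

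## Large Lorentzian networks nearly conserve the mean-field energy

The leaf containing equally spaced phases corresponds to the neural mass model. On it, the voltages at a spike are the Lorentzian quantiles $V+\pi R\cot(\pi j/N)$, $1\le j<N$. This defines $V$ and $R$ at every spike, and $\omega=dV\wedge dR/R$.

**Proposition 2.** *Fix $J\ne0$ and $H_0$. On this leaf, the supremum of $|H-H(0)|$ over all spikes and all initial states with $H(0)\le H_0$ tends to zero as $N\to\infty$.*

*Proof.* The point $z=V+i\pi R$ is moved by the same Möbius maps as the voltages. The interval between spikes is $1/(NR)+O(N^{-2})$, so one spike acts as

$$z\mapsto z+\frac{z^2+1+JR}{NR}+O(N^{-2}).$$

This is an Euler step of length $1/N$ for $V'=-R\,\partial_RH$, $R'=R\,\partial_VH$. Hence one cycle is $O(1/N)$-close to the time-one map of this flow, on a complex neighborhood of any compact set.

The function $H$ is proper and has a single critical point $(0,R_0)$, so its other level sets are periodic orbits. The variable $q=\sqrt R$ satisfies $q''=-\pi^2q+J/q+1/q^3$. The period tends to $2\pi(4\pi^2-2J/R_0)^{-1/2}\ne1$ at the minimum of $H$. As $H\to\infty$ it tends to $1$, the half-period of $q''=-\pi^2q$. Being analytic and nonconstant in $H$, the period has nonzero derivative outside a discrete set.

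Moser's twist theorem [14] states that an exact area-preserving analytic map of an annulus, sufficiently close to an integrable map with nonzero twist, has invariant curves encircling the annulus. Exactness holds here because the leaf is simply connected. Apply the theorem to finitely many thin annuli around closely spaced levels of $H$, up to $H_0+1$. For large $N$ each contains an invariant curve, and no orbit of the cycle map can cross these curves. Within a cycle, $H$ changes by $O(1/N)$. ∎

## Solitary neurons make the energy jump

From now on $N\ge4$ and $\varepsilon\ne0$ are fixed. At high energy the neurons form a tight cluster. Occasionally one of them leaves an end of the cluster, drifts around the phase circle, and joins the other end. We show that $E$ is nearly constant between these events, and that each event changes it by a value of the function

$$F(\theta)=\frac{N-2}{N}\log\frac{\cosh(2\pi/\kappa)-\cos2\pi\big(\theta-\frac1{N-2}\big)}{\cosh(2\pi/\kappa)-\cos2\pi\theta},\qquad \kappa=(N-2)|\varepsilon|. \tag{6}$$

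This function is 1-periodic and satisfies $F(\frac1{N-2}-\theta)=-F(\theta)$, so its mean is zero. The expansion $\log(\cosh t-\cos x)=\text{const}-2\sum_{m\geq1} e^{-mt}\cos(mx)/m$ gives its variance,

$$D=8\Big(\frac{N-2}N\Big)^2\sum_{m\ge1}\frac{e^{-4\pi m/\kappa}}{m^2}\sin^2\frac{\pi m}{N-2}>0. \tag{7}$$

For $N=3$ it would vanish, which is why we assume $N\ge4$. The numerator of $F'$ is a trigonometric polynomial of degree one, so $F$ has exactly two critical points, both nondegenerate.

We may assume $\varepsilon>0$. Indeed, the reflection $v\mapsto-v$ changes the sign of $\varepsilon$ in (3), and our arguments apply to any fixed order of the spikes within a cycle. Label the neurons modulo $N$ by decreasing phase, and fix a leaf. Constants may depend on $N$, $\varepsilon$ and the leaf.

For each $s$, use chart $r=s+2$ with

$$a=v_s,\qquad b=-v_{s+1},\qquad Z=a+b,\qquad u=a/Z.$$

*Sector $s$* is the region where $a,b\ge-K$ and $Z$ is large, with $K=3\kappa+1$. Where $|a|\le K$, neuron $s$ is solitary and the others are clustered. We say that $s$ *slips* when, in this region, $a\ge0$ just before its spike and $a<0$ one cycle earlier. Let $\Sigma_s$ be the set of these states. A *passage* is an orbit segment from one slip to the next.

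**Lemma 3.** *The sublevel sets of $E$ on a leaf are compact. At sufficiently high energy every state lies on a passage, and the following hold.*

*(i) On $\Sigma_s$ there are coordinates $\theta=a/\kappa$ and $y=E+O(1)$ in which*
$$\Sigma_s=\{0\le\theta<1+O(e^{-y})\},\qquad \omega=N\varepsilon\big(1+O(e^{-y})\big)\,d\theta\wedge dy.$$

*(ii) The passage from $(\theta,y)\in\Sigma_s$ ends at a point $(\theta',y')\in\Sigma_{s+1}$ with*
$$y'=y+F(\theta)+O(e^{-y/4}).$$
*Throughout the passage $E=y'+O(1)$. Except in its first and last $O(e^{y/4})$ cycles, $E=y'+O(e^{-y/4})$.*

*(iii) There is a positive, continuous, integrable function $h=h_s$ on $(0,1)$ such that, for $u$ in compact subsets of $(0,1)$, $Z=(1+o(1))e^{y'}h(u)$ and $u$ increases by $(1+o(1))N\varepsilon/Z$ per cycle. With $A_s=(N\varepsilon)^{-1}\int_0^1h$, the passage takes $(1+o(1))A_se^{y'}$ cycles and a time $(1+o(1))\pi A_se^{y'}$.*

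*(iv) With the number of spikes held fixed, a tangent vector of length $|d\theta|+|dy|=1$ is mapped to one with*
$$d\theta'=-A_se^{y+F(\theta)}\big(dy+F'(\theta)\,d\theta+O(e^{-y/4})\big),\qquad |dy'|\le C+Ce^{-y/4}|d\theta'|.$$
*This remains true on the wider strip $-1\le\theta'\le2$.*

The proof is an averaging calculation, given in the Supplementary Material. By (iv), a tiny change in the phase $\theta$ of one slip changes the phase of the next slip completely. This is the source of the randomness.

## Random walk of the energy and the lifetime of synchrony

Let $x\in\mathbb R^N$ be random with any fixed probability density, and start the network from $\varphi_j=e^{-L}x_j$. The initial energy is $E_0=L+O(1)$ in probability. For $n\ge1$, let $E_n$ be the energy at the middle spike between the $n$th and $(n+1)$th slips.

Choose a threshold $\ell=\ell(L)$ with $\ell\to\infty$ and $\ell/L\to0$. The *lifetime* $t_*$ is the first time at which $E\le\ell$, and $n_*$ is the number of slips before $t_*$.

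**Theorem 4.** *Fix $N\ge4$, $\eta>0$ and $J\ne0$, and let $L\to\infty$.*

*(a) The initial state can be coupled with independent uniform variables $U_0,U_1,\dots$ on $[0,1]$ so that*
$$\max_{n<n_*}\Big|E_n-E_0-\sum_{k<n}F(U_k)\Big|\to0\quad\text{in probability}.$$
*In particular, $E_{\lfloor L^2\tau\rfloor\wedge(n_*-1)}/L$ converges in law to Brownian motion with variance $D\tau$, started at $1$ and stopped at $0$.*

*(b) For every $\beta>1$,*
$$\mathbb P\big(t_*>e^{\beta L}\big)\to\frac1\beta .$$

*(c) For every $\beta\ge1$, with probability at least $1/\beta-o(1)$,*
$$\limsup_{t\to\infty}\frac1t\,\big|\{t'\le t: E(t')\le\beta L\}\big|\le e^{-\sqrt L}.$$

Thus the network loses almost all of its initial logarithmic energy with probability tending to one. Nevertheless, by (c) with $\beta=1$, it spends almost all of its infinite future at energies above $L$.

The proof uses two lemmas. Put $\delta=\delta(y)=e^{-y/20}$. A *flat curve of level $y$* is a $C^1$ graph in some $\Sigma_s$ over $\delta\le\theta\le1-\delta$, with value $y$ at $\theta=\frac12$ and slope at most $\delta^4$ in absolute value. It carries the probability measure that is uniform in $\theta$.

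Divide $[0,1]$ into $\lceil\delta^{-2}\rceil$ equal intervals. Call an interval *good* if its distance from $0$, $1$ and the critical points of $F$ is at least $\delta$. The remaining intervals have total length $O(\delta)$.

**Lemma 5.** *Let $\gamma$ be flat of large level $y$, and let $I$ be good. After one passage, the image of the measure $d\theta$ on $\gamma|_I$ dominates $(1-C\delta)|I|$ times an average of uniform measures on flat curves. These curves, the children of $I$, have level $y+F(\theta)+O(\delta)$ for every $\theta\in I$.*

*Proof.* On $I$ we have $|F'|\ge c\delta$, while $F$ and $F'$ vary by $O(\delta^2)$. By Lemma 3(iv), along $\gamma|_I$,

$$\frac{d\theta'}{d\theta}=\Lambda\big(1+O(\delta)\big),\qquad \Big|\frac{dy'}{d\theta'}\Big|\le Ce^{-y/4},$$

for a constant $\Lambda$ with $|\Lambda|\ge c\delta e^y$. Hence $I$ is tiled by intervals that map onto graphs crossing the next section, apart from two end pieces of length $O(1/|\Lambda|)=o(\delta|I|)$. On each graph the image measure has density $(1+O(\delta))/|\Lambda|$.

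Since $e^{-y/4}=o(\delta^4)$, trimming $O(\delta)$ from the ends of each graph leaves a flat curve. Replacing the density by its minimum loses a further fraction $O(\delta)$ of the mass. The levels follow from Lemma 3(ii). ∎

**Lemma 6.** *Let $\lambda$ be large. Start from the uniform measure on a flat curve of level $Y_0\ge\lambda$, and let $(\theta_n,y_n)$ be the successive slips. There is a coupling with the walk $Y_n=Y_0+\sum_{k<n}F(U_k)$ such that, with probability at least $1-Ce^{-\lambda/40}$,*
$$|y_n-Y_n|\le Ce^{-\lambda/40}\quad\text{for all } n\le\nu:=\min\{n:Y_n<\lambda\}.$$
*The constant $C$ is independent of $Y_0$.*

*Proof.* The walk is centered and nondegenerate, so $\nu<\infty$ almost surely. By Jensen's inequality, $p=\mathbb E\,e^{-F(U_0)/20}-1>0$. Since $\mathbb E[\delta(Y_{n+1})\mid Y_n]=(1+p)\delta(Y_n)$, for every $m$ we have

$$p\,\mathbb E\sum_{n<\nu\wedge m}\delta(Y_n)=\mathbb E\,\delta(Y_{\nu\wedge m})-\delta(Y_0)\le Ce^{-\lambda/20}. \tag{8}$$

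We construct a random sequence of flat curves $\gamma_n$ with levels $\hat y_n$. Given $\gamma_n$, take the interval $I$ of its partition that contains $U_n$. Declare failure if $I$ is not good, and otherwise with probability $C\delta(\hat y_n)$. If there is no failure, choose $\gamma_{n+1}$ among the children of $I$ with the weights of Lemma 5. Stop at failure, at time $\nu$, or when $|\hat y_n-Y_n|>1$.

Before stopping, step $n$ fails with probability $O(\delta(Y_n))$ and changes $\hat y_n-Y_n$ by $O(\delta(Y_n))$. By (8), the total failure probability is $O(e^{-\lambda/20})$. By (8) and Markov's inequality, the total change is $O(e^{-\lambda/40})$ outside an event of probability $O(e^{-\lambda/40})$. Outside these two events the construction reaches time $\nu$.

When it reaches $\nu$, choose a uniform point on $\gamma_\nu$ and follow its orbit back to $\gamma_0$. By induction on Lemma 5, the resulting sub-probability measure is dominated by the uniform measure on $\gamma_0$. Assign the remaining mass to the complementary event. This is the required coupling, because the $n$th slip of the chosen orbit lies on $\gamma_n$. ∎

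*Proof of Theorem 4.* As $L\to\infty$, $e^{-L}v_j^r\to-1/(x_j-x_r)$ in $C^1$, locally uniformly where the $x_j$ are distinct. Up to $o(1)$ in total variation, the initial configuration is therefore $e^L$ times a fixed random configuration with a density. This scaling preserves the leaves and $u$.

We condition on the leaf, the sector and the next neuron to fire. It suffices to treat each conditional law, by dominated convergence. That law has density $e^{-L}\rho(u,e^{-L}Z)$ with respect to $\omega$. By approximation in $L^1$ we may take $\rho$ continuous and compactly supported in $(0,1)\times(0,\infty)$.

Since $\omega$ is invariant, the density of the first slip at $(\theta,y)$ is the sum of the initial density over the cycles of the passage ending there. By Lemma 3(iii) this is a Riemann sum, equal to

$$\frac1{N\varepsilon}\int_0^1\rho\big(u,e^{y-L}h(u)\big)\,e^{y-L}h(u)\,du+o(1). \tag{9}$$

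The density is bounded, is supported where $y-L$ is bounded, and is asymptotically independent of $\theta$. Up to $o(1)$ in total variation, the law of the first slip is thus a mixture of uniform measures on horizontal flat curves.

(a) Apply Lemma 6 with $\lambda=\ell/2$. By Lemma 3(ii), $E_n=y_n+o(1)$ uniformly for $n\le\nu$, and $E=y_n+O(1)$ on the corresponding passage. Hence, with probability tending to one, $n_*$ lies between the first times at which $Y_n$ falls below $\ell+C$ and below $\ell-C$. The coupling follows, and Donsker's theorem gives the Brownian limit.

(b) Let $M=\max_{1\le n<n_*}E_n$. By Lemma 3(iii), $ce^M\le t_*\le C(n_*+1)e^M$. By (a), $\log n_*=o(L)$ in probability. Also, $M/L$ converges in law to the maximum of a Brownian motion started at $1$ and stopped at $0$. This maximum exceeds $\beta$ with probability $1/\beta$.

(c) Summing over passages in Lemma 3 gives $\mu\{E\le\beta L\}\le Ce^{\beta L}$. Let $B$ be the invariant set of states whose spikes visit $\{E\le\beta L\}$ with upper frequency greater than $e^{-2\sqrt L}$. By Birkhoff's theorem for $\sigma$-finite measures [15], the frequency exists almost everywhere and its integral is at most $\mu\{E\le\beta L\}$. Therefore $\mu(B)\le Ce^{\beta L+2\sqrt L}$.

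Let $B'$ consist of the slips in $B$ with $y\ge\beta L+3\sqrt L$. The passages ending in $B'$ are disjoint, lie in $B$, and contain at least $ce^y$ spikes each. Hence $\mu(B')\le Ce^{-\sqrt L}$. The density (9) is bounded and the passage map preserves $\mu$, so the orbit meets $B'$ within $L^3$ consecutive passages with probability $O(L^3e^{-\sqrt L})=o(1)$.

On the other hand, the walk exceeds $\beta L+4\sqrt L$ before time $\nu\wedge L^3$ with probability $1/\beta+o(1)$. So the initial state lies outside $B$ with probability at least $1/\beta-o(1)$.

It remains to convert spikes into time. An interspike interval lasts at most $\pi$. A cycle lasts at least a positive constant, because each neuron must traverse a length at least $1$ of the voltage interval $[0,N|\varepsilon|+1]$ without the help of pulses. Fractions of time are therefore at most a constant times fractions of spikes. ∎

## Almost every state recurs, but some orbits escape

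Because the invariant volume is infinite, a set of positive measure could in principle drift toward synchrony forever. The random walk excludes this.

**Theorem 7.** *Let $N\ge4$, $\eta>0$ and $J\ne0$.*

*(a) From Lebesgue-almost every vector of initial voltages, the network returns arbitrarily close to that vector at arbitrarily late times. Moreover, on every leaf $\mu$-almost every state is recurrent.*

*(b) Fix a leaf and $0<m<\max F$. There are constants $\lambda$ and $C$ such that, for every sequence $e_n\ge\lambda$ with $|e_{n+1}-e_n|\le m$, some orbit on the leaf satisfies $|E_n-e_n|\le Ce^{-e_n/20}$ for all $n\ge1$.*

*Proof.* (a) Fix a leaf, and suppose that $W$ is a set of positive measure whose iterates $\Phi^nW$ are disjoint. We may assume that $E$ is bounded on $W$. For every measurable set $S$,

$$\sum_{n\ge0}\mu(W\cap\Phi^{-n}S)=\sum_{n\ge0}\mu(\Phi^nW\cap S)\le\mu(S). \tag{10}$$

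Taking for $S$ the sublevel sets of $E$, which have finite measure, shows that $E\to\infty$ along almost every orbit from $W$.

Let $S_\lambda$ consist of the slips with $\lambda\le y\le\lambda+\max F+1$ all of whose successors have $y\ge\lambda$. For large $\lambda$, every escaping orbit from $W$ meets $S_\lambda$, namely just after its last slip with $y<\lambda$. By (10), $\mu(W)\le\mu(S_\lambda)$.

Now apply Lemma 6, with threshold $\lambda-1$, to each horizontal flat curve in this range of $y$. The walk falls below the threshold almost surely, so $\mu(S_\lambda)\le Ce^{-\lambda/40}$. Letting $\lambda\to\infty$ gives $\mu(W)=0$, a contradiction.

Thus $\Phi$ has no wandering set of positive measure. By Halmos' recurrence theorem [15], almost every point of any measurable set then returns to it infinitely often. A countable base of open sets gives recurrence almost everywhere on the leaf.

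The cross-ratios together with $(a,Z)$ are smooth coordinates for the phase differences, so Fubini's theorem gives recurrence of almost every configuration. Between spikes the phases only rotate rigidly, so the voltages recur as well.

(b) Start from a horizontal flat curve of level $e_0$. Suppose that $\gamma_n$ has level $\hat y_n=e_n+O(\delta(e_n))$. For large $\lambda$, the number $e_{n+1}-\hat y_n$ lies in the range $[-\max F,\max F]$ of $F$, and so equals some $F(\theta)$. Choose a good interval within $O(\delta)$ of $\theta$, and let $\gamma_{n+1}$ be one of its children. Its level is $e_{n+1}+O(\delta(e_{n+1}))$, with a constant that does not depend on the previous error.

The preimages of the $\gamma_n$ in $\gamma_0$ are nested compact intervals. Any point of their intersection has the required orbit, by Lemma 3(ii). ∎

Part (b) parallels the Sitnikov–Alekseev construction of final motions in the three-body problem [14]. Every leaf contains orbits of bounded energy, orbits whose energy is unbounded but keeps returning to a fixed level, and orbits with $E\to\infty$. The choice $e_n=\lambda+mn$ gives $E(t)=\log t+O(1)$. Consequently, no function on a leaf that tends to infinity with $E$ is conserved. In particular, no finite-size correction of $H$ that still diverges at synchrony is a constant of motion.

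## Conclusions

For identical, tonically firing QIF neurons with instantaneous synapses, the Hamiltonian structure found in [1] belongs to the spiking network itself. Conservation of energy depends on the order of limits. If the energy is fixed and $N\to\infty$ on the Lorentzian leaf, $H$ is conserved uniformly in time. If $N\ge4$ is fixed and the energy is high, the logarithmic energy diffuses. For almost every initial state the network then neither synchronizes nor settles on any other attractor away from its starting point, in contrast to the excitatory leaky network [3].

The duration of an energy plateau is proportional to $e^{E}$. The deterministic network therefore behaves like a trap model with Arrhenius waiting times [16], and its slowly decaying lifetime distribution arises without noise or disorder. By (7), in the original units,

$$D\sim\frac{8\pi^2}{N^2\big(e^{4\pi\sqrt\eta/|J|}-1\big)}\qquad(N\to\infty).$$

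The diffusion vanishes in the mean-field limit, and at fixed $N$ it is smaller than every power of the coupling as $J\to0$.

Our estimates are not uniform in $N$, so they do not locate the energy at which diffusion begins in a large network. We also do not know whether the orbits of unbounded energy have positive measure. Heterogeneous or excitable neurons and synapses of finite duration are not covered.

# Supplementary Material

## Averaging calculation for one passage

We prove Lemma 3. In sector $s$ we have $v_k=Z(u+c_k)$, with $c_s=0$, $c_{s+1}=-1$ and $c_k>0$ for the other $k\ne r$.

**The sectors cover the high-energy region.** A leaf consists of the Möbius images of one configuration $p_1,\dots,p_N$, modulo rotations. Outside a large compact set, the singular value decomposition shows that the Möbius map has the following form. It sends the complement of a small neighborhood of some point $p_*$ close to a single phase, and it sends $p_*$ to the opposite phase.

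Choose $s$ so that $p_*$ lies on the closed arc between $p_{s+1}$ and $p_s$. In chart $s+2$, the image of $p_*$ has voltage $o(1)$ and lies between $v_{s+1}$ and $v_s$. At least one of $|v_s|$ and $|v_{s+1}|$ is large. Hence the configuration lies in sector $s$.

In a sector, all but at most one of the $|v_k|$ are comparable to $Z$, so (5) gives

$$\tfrac{N-2}N\log Z-C\le E\le\log Z+C. \tag{S1}$$

In particular, the sublevel sets of $E$ are compact.

**One cycle.** We allow complex values of the variables, continuing $|u+c_k|$ analytically from $0<u<1$. Let $|Z|$ be large and let $u$ lie in a small neighborhood of $[0,\frac34]$. Put $1/v_r=0$. By (3), a spike of $k\ne s$ gives

$$\Delta a=\varepsilon-\frac{2\varepsilon a}{v_k}+O(|Z|^{-1}),\qquad \Delta\log Z=-\frac{2\varepsilon}{v_k}+O(|Z|^{-2}), \tag{S2}$$

while a spike of $s$ gives exactly

$$\Delta a=-\varepsilon,\qquad\Delta\log Z=g(a):=\log\frac{f(a-\varepsilon)}{f(a)}. \tag{S3}$$

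Over one cycle, therefore,

$$\Delta a=\kappa+O\big((1+|a|)/|Z|\big). \tag{S4}$$

Suppose that $|a|$ is also large. Then every spike changes $\log a$ by $\varepsilon/a-2\varepsilon/v_k$ and $\log Z$ by $-2\varepsilon/v_k$, up to $O(|a|^{-2})$. Over one cycle,

$$\Delta\log u=\frac{N\varepsilon}a+O(|a|^{-2}),\qquad\Delta\log Z=-\frac{2\varepsilon}a\sum_{k\ne r}\frac u{u+c_k}+O(|a|^{-2}). \tag{S5}$$

Define

$$h(u)=e^{-E_*}\prod_{k\ne r}|u+c_k|^{-2/N},\qquad\Psi(u)=\frac1{N\varepsilon}\int_0^uh,\qquad X=e^E\Psi(u).$$

The function $h$ is integrable because $N>2$, and $A_s=\Psi(1)$. By (5),

$$E=\log Z-\log h(u)+O(|a|^{-2}). \tag{S6}$$

The ratio $\psi=\Psi/(uh)$ is analytic and positive on $[0,1)$, with $\psi(0)=1/\kappa$. By (S6), $X=a\psi(u)(1+O(|a|^{-2}))$, so $|X|\asymp|a|$.

When (S5) is inserted into (S6), the terms of order $1/a$ cancel. Since $d\log\Psi/d\log u=1/(N\varepsilon\psi)$, we also obtain $\Delta\log X=1/X+O(|a|^{-2})$. Thus, over one cycle,

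$$\Delta E=O(|a|^{-2}),\qquad\Delta X=1+O(|a|^{-1}). \tag{S7}$$

The reflection $v\mapsto-v$ turns the inverse of a spike into a spike. It exchanges $a$ with $b$, and $u$ with $1-u$. The estimates above therefore hold backward in time for $u$ near $[\frac14,1]$, with $b$ and $\tilde X=A_se^E-X$ in place of $a$ and $X$.

**Real orbits cross the sector.** Choose a small $u_0>0$. By (S4) and its reflection, each cycle increases $a$ by at least $\kappa/2$ when $u\le u_0$, and decreases $b$ by at least $\kappa/2$ when $u\ge1-u_0$. By (S5), each cycle increases $u$ by $(1+o(1))N\varepsilon/Z$ whenever $a$ and $b$ are both large.

By (S2), (S3) and (S7), a cycle changes $E$ by $O(1/f(a)+1/f(b))$. These errors sum to $O(1)$ along the orbit. By (S1), $Z$ then stays large and bounded, so the orbit crosses the whole sector in finitely many cycles, in both directions of time. It meets $\Sigma_s$ once and then $\Sigma_{s+1}$ once, and no other neuron is solitary in between.

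The section $\Sigma_{s+1}$ is defined with a different reference neuron. By (2), replacing one reference neuron in the cluster by another changes the voltage of the solitary neuron by $O(1/|Z|)$, also for complex values. It does not change $E$. This difference is absorbed in the errors below.

A spike of $k$ shifts the phase of $r$ by $O(1/f(v_k))$. The duration of the passage is therefore $\pi$ times its number of cycles, up to $O(1)$.

**The jump.** Where $u$ is small, (5) reads

$$E=\tfrac1N\log f(a)+\tfrac{N-2}N\log Z+\text{const}+O\big((1+|a|)/|Z|\big). \tag{S8}$$

For $|\operatorname{Im}a|<\frac12$, define

$$G_+(a)=\frac1N\lim_{n\to\infty}\Big[\log\frac{f(a+n\kappa)}{f(a)}+(N-2)\sum_{j=0}^{n-1}g(a+j\kappa)\Big],$$

$$G_-(a)=\frac1N\lim_{n\to\infty}\Big[\log\frac{f(a-n\kappa)}{f(a)}-(N-2)\sum_{j=-n}^{-1}g(a+j\kappa)\Big].$$

Since $\kappa=(N-2)\varepsilon$, consecutive terms of each sequence differ by $O(n^{-2})$. Both limits are therefore holomorphic, and are approached at rate $O(1/n)$ on bounded sets. Euler's product for the sine gives

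$$G_+(a)-G_-(a)=\frac{N-2}N\log\frac{|\sin\pi(a-\varepsilon+i)/\kappa|^2}{|\sin\pi(a+i)/\kappa|^2}=F(a/\kappa)$$

for real $a$.

On the states just before a spike of $s$ with $|a|\le K$, we put

$$\theta=a/\kappa,\qquad y=E+G_-(a).$$

Statement (i) follows from (S1), (S4) and (S8), together with Cauchy's estimates.

**From the slip to the middle of the passage.** Take a real starting point with large $y$, and fix a number $M$ of spikes after which $0.4\le u\le0.6$. Let $(\theta,y)$ vary over a complex polydisc of small fixed radius around this point. In error terms, $y$ denotes the real value at the center. A subscript $n$ now denotes the value after $n$ cycles.

First let $n\le n_1=\lceil e^{y/4}\rceil$. As long as $E=y+O(1)$ and $|a|\le Cn_1$, (S8) gives $|Z|\ge ce^y$. Then (S2)–(S4) yield

$$a_n=a_0+n\kappa+O(e^{-y/2}),\qquad\log Z_n=\log Z_0+\sum_{j<n}g(a_0+j\kappa)+O(e^{-y/2}).$$

Here we used $g'(a)=O((1+|a|)^{-2})$. Substitution in (S8) confirms the assumed bounds by induction, and gives

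$$E_{n_1}=y+F(\theta)+O(e^{-y/4}),\qquad X_{n_1}=n_1+O(1).$$

For $n_1\le n\le M/N$ we sum (S7), using $|a_n|\asymp|X_n|\asymp n$. This gives

$$E_n=y+F(\theta)+O(e^{-y/4}),\qquad X_n=n+O(y). \tag{S9}$$

This is again an induction. By (S9), $\Psi(u_n)=X_ne^{-E_n}$ has small argument and modulus at most $\Psi(0.7)$, provided the polydisc is small. Since $d\log\Psi/d\log u$ is positive and bounded away from $0$ and $\infty$ on $(0,\frac34]$, the point $u_n$ stays in a thin wedge around $(0,\frac34)$, where (S7) applies. The final incomplete cycle changes $E$ by $O(e^{-y})$ and $X$ by $O(1)$.

We run the same argument backward from the end point $(\theta',y')$, for the remaining $M'$ spikes. The sums now converge to $G_-$. At the middle point we obtain

$$E=y'+O(e^{-y/4}),\qquad\tilde X=M'/N+O(y). \tag{S10}$$

This holds on a complex polydisc of fixed radius around any real end point with $-1\le\theta'\le2$.

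Comparing (S9) with (S10) proves (ii). Since $X+\tilde X=A_se^E$, the passage takes $A_se^E+O(y)$ cycles. Together with (S5), (S6) and the estimate of the duration above, this proves (iii).

**Derivatives.** Take a tangent vector with $|d\theta|+|dy|=1$. Cauchy's estimates applied to (S9) give, at the middle point,

$$dE=dy+F'(\theta)\,d\theta+O(e^{-y/4}),\qquad dX=O(y),\qquad d\tilde X=A_se^E\,dE+O(y). \tag{S11}$$

Applied to (S10), they give

$$\frac{\partial(\tilde X,E)}{\partial(\theta',y')}=\begin{pmatrix}O(y)&O(y)\\O(e^{-y/4})&1+O(e^{-y/4})\end{pmatrix}. \tag{S12}$$

The determinant of this matrix is fixed by Proposition 1. At the middle point, (S6) gives

$$\omega=Z\,du\wedge d\log Z=-N\varepsilon\big(1+O(e^{-y})\big)\,d\tilde X\wedge dE.$$

Comparison with (i) shows that the determinant is $-1+O(e^{-y})$. By Cramer's rule,

$$d\theta'=-\big(1+O(e^{-y/4})\big)\,d\tilde X+O(y)\,|dE|.$$

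With (S11), this is the first formula in (iv). The second follows from the bottom row of (S12) and $dE=O(1)$. ∎
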